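\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\crelu}[1]{\left[#1\right]_+^1}
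\newcommand{\rnd}[1]{\lfloor #1\rceil}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ACC}{\mathsf{ACC}^0}

\title{Subexponential Depth Collapse for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth 3 network of width $m$ can require size $2^{\Omega(m)}$ at depth 2, even when the target is Lipschitz and the data distribution is well behaved. We prove that in this regime no gap of that magnitude exists between depth 3 and any larger constant depth. Consider a ReLU network of constant depth $k$, with width and input dimension at most $m$ and with arbitrary real weights. Every polynomially Lipschitz function that it approximates uniformly on the cube is also approximated uniformly by a depth 3 network of size $\exp(\tilde O(m^{1-2^{-k}}))$. Under the Gaussian distribution, or any similarly regular one, no Lipschitz condition is needed and a single hidden layer suffices: a depth 2 network of the same size reproduces the classifier defined by the deep network, and reproduces its values in $[0,1]$ once its own output is clipped. Thus the output non-linearity whose benefit Safran and Lee established makes every further constant number of layers replaceable at subexponential cost. For bounded weights and general Lipschitz activations we give a tradeoff, which in particular halves the depth at cost $\exp(\tilde O(\sqrt m))$. We also show that any super-quasipolynomial separation of a constant depth from depth 3 in this regime would imply that Majority is not in $\ACC$.
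\end{abstract}

\section{Introduction}

The theoretical case for depth rests largely on separation theorems, which exhibit a small deep network that only a huge shallow network can imitate. The most convincing ones compare depths 2 and 3 \cite{ES16,Dan17,SS17,SRV25}. They are \emph{regular}: the Lipschitz constant of the target, the effective radius of the data and the inverse accuracy are all polynomially bounded. They can also be \emph{fully exponential}: a deep network of width $m$ may force the shallow one to have size $2^{\Omega(m)}$. Safran and Lee \cite{SL22} proved that gradient descent can realize a separation between these two depths. Their stronger architecture is remarkably modest. It is a depth 2 network whose output is clipped to $[0,1]$.

Networks used in practice have many layers, so one hopes that these theorems are the first level of a hierarchy. The known exponential separations at larger depths \cite{Tel16,Saf26} need an exponential Lipschitz constant, an exponential radius, or exact computation. Regular ones have been missing, and the usual explanation is that circuit lower bounds are hard to prove \cite{VS20,VRPS21}. That explanation concerns our proof techniques, and it does not cover depth 3. It leaves the underlying question unanswered:
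\begin{quote}
\emph{For regular targets and distributions, can additional layers ever be worth as much as the step from depth 2 to depth 3, namely a saving that is exponential in the width?}
\end{quote}
We show that for any constant number of additional layers the answer is no. Every constant-depth ReLU network of width $m$, however large its weights, can be replaced by a depth 3 network of size $\exp(m^{1-c})$, where $c>0$ depends only on the depth. For average error, the clipped depth 2 architecture of \cite{SL22} is already enough. The results are unconditional.

Our bounds are in terms of the width. They are subexponential in the input dimension $d$ when the width is linear or slightly superlinear in $d$. We do not settle whether networks of arbitrary polynomial width can be separated from depth 3, although we prove a barrier for that problem.

We list our contributions and discuss earlier work next. Sec.~\ref{sec:main} fixes notation and states the main theorems. Sec.~\ref{sec:elim} develops the method for removing layers, and Sec.~\ref{sec:uniform} converts average error into uniform error. Complete proofs are in the appendices.

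\subsection{Our Contributions}
\begin{itemize}
\item Under any regular distribution, a ReLU network of depth $k$, width $m\ge d$ and arbitrary weights is imitated by a depth 2 network of size $\exp(\tilde O(m^{1-2^{-k}}))$, both as a classifier and, after clipping, as a regressor (Thm.~\ref{thm:main}).
\item For Lipschitz targets, depth 3 networks of the same size achieve uniform approximation (Thm.~\ref{thm:uniform}). Depth 3 cannot be lowered to depth 2 (Proposition~\ref{prop:lower}).
\item For bounded weights and any Lipschitz activations, the number of hidden layers can be divided by about $r$ at cost $\exp(\tilde O(m^{1-2^{1-r}}))$ (Thm.~\ref{thm:tradeoff}).
\item Constant-depth threshold circuits with linearly many gates, and any number of wires, have depth 3 majority circuits of subexponential size (Corollary~\ref{cor:circuits}).
\item A regular super-quasipolynomial separation between depth 3 and any constant depth would prove that Majority is not in $\ACC$ (Thm.~\ref{thm:barrier}).
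\end{itemize}

\subsection{Related Work}

\textbf{Separating Depth 2 from Depth 3.} Eldan and Shamir \cite{ES16} and Daniely \cite{Dan17} gave the first exponential separations for continuous distributions. Safran, Reichman and Valiant \cite{SRV25} obtained one with constant Lipschitz constant and accuracy, starting from the Boolean inner product function \cite{HMPST93,MCPZ13}. Separations in which the deeper network is trained by a gradient method begin with \cite{SL22} and include \cite{RZG23,NDL23}. Ren, Wang and Lee \cite{RWL26} give an algorithmic separation between constant and logarithmic depth, which is outside the range of our collapse to depth 3.

\textbf{Larger Depths and Barriers.} Telgarsky \cite{Tel16} separates constant from growing depth with a target of exponential Lipschitz constant. Safran \cite{Saf26} separates all adjacent depths, with width $O(d^4)$ against width $2^{\Omega(d)}$, using a distribution of exponential radius, and asks whether the parameters can be made polynomial. Our results show that they cannot if the deeper network is also to have near-linear width. Vardi and Shamir \cite{VS20} and Vardi et al.\ \cite{VRPS21} show that regular superpolynomial lower bounds against depth at least 4 would resolve open problems about threshold circuits. Depth 3 is explicitly left out in \cite{VS20}. Thm.~\ref{thm:barrier} covers it for super-quasipolynomial bounds.

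\textbf{Making Networks Shallower.} Brunck et al.\ \cite{BHRSY26} show that every ReLU network has an exact representation of depth 3. Such a representation can need width exponential in the dimension \cite{Saf26}. Depth 2 approximation is known to be efficient in several settings where the accuracy and the relevant Lipschitz constants are fixed \cite{SES19,HSSV21,VJOB22}. Of these, Venturi et al.\ \cite{VJOB22} is closest to us, since it also passes from a deep network to a Fourier sum. In those bounds the exponent grows polynomially with the Lipschitz constants and the inverse accuracy. In ours it grows polylogarithmically. For Boolean circuits, Valiant's reduction \cite{Val77} turns linear size and logarithmic depth into depth 3 and size $2^{o(n)}$. It relies on the circuit having few wires, whereas our layers are fully connected.

\textbf{Probabilistic Polynomials.} A function of a sum of $m$ bits agrees, with high probability, with a polynomial of degree about $\sqrt m$, because the sum is concentrated \cite{Sri13,AW15}. Lemma~\ref{lem:loworder} is a version of this idea on the torus. The idea was applied to two layers of threshold gates in \cite{ACW16,Tam16}, and to probabilistic rank in \cite{AW17}. Composing such polynomials multiplies their degrees, so it gives nothing once two layers of width $m$ have been expanded. Our main new step avoids this composition. We also use the sampling argument of Maurey and Barron \cite{Bar93}. The splitting of a threshold into dyadic scales and the minimax argument follow Goldmann, H{\aa}stad and Razborov \cite{GHR92}, and the rounding of a regular distribution to a grid follows \cite{VS20}.

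\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Notation and Terminology}

Vectors are written in bold. We let $\relu{z}=\max\{0,z\}$, $\crelu{z}=\min\{\relu z,1\}$ and $\chi(z)=\exp(2\pi\mathrm{i}z)$. The integer nearest to $z$ is $\rnd z$, with ties rounded up, and this notation applies to vectors coordinatewise. Lipschitz constants refer to the $\ell_\infty$ norm. The letter $C$ denotes a universal constant that may change between occurrences. In informal statements, $\tilde O$ hides polylogarithmic factors and the dependence on the depth.

A network of \emph{depth} $k$ is a composition of $k$ affine maps with $k-1$ hidden layers of activations between them. Its \emph{width} is the largest number of neurons in a hidden layer. It has \emph{size} at most $S$ if its width and the absolute values of all its weights and biases are at most $S$. Activations are ReLUs unless we say otherwise.

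Our first theorem uses the following condition, a simplified form of the one in \cite{VS20}.

\begin{assumption}[$(L,\epsilon)$-Regular Distribution]\label{asm:regular}
The random vector $\bx\sim\Dcal$ lies in $[-L,L]^d$ with probability at least $1-\epsilon$. For each $i$, the conditional law of $x_i$ given the other coordinates almost surely has a density bounded by $L$.
\end{assumption}

The uniform distribution on $[0,1]^d$ satisfies this with $L=1$, and the standard Gaussian with $L=\sqrt{2\ln(2d/\epsilon)}$.

\subsection{Main Results}

In the next two theorems, $k\ge2$, $m\ge\max\{d,2\}$, $L\ge1$, $\epsilon\in(0,\frac12]$, and
\begin{equation}\label{eq:S}
S=\exp\Big(C_0\,k^4\,m^{1-2^{-k}}\ln^2(mL/\epsilon)\Big)
\end{equation}
for a sufficiently large universal constant $C_0$.

\begin{theorem}\label{thm:main}
Let $N:\R^d\to\R$ be a ReLU network of depth $k$ and width at most $m$, with arbitrary real weights, and let $\Dcal$ satisfy Assumption~\ref{asm:regular}. Then there are depth 2 networks $N'$ and $N''$ of size at most $S$ such that
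\[
\E_{\bx\sim\Dcal}\Big|\crelu{N'(\bx)}-\crelu{N(\bx)}\Big|\le2\epsilon
\qquad\text{and}\qquad
\pr_{\bx\sim\Dcal}\big[\one{N''(\bx)>0}\ne\one{N(\bx)>0}\big]\le6\epsilon .
\]
\end{theorem}

Suppose that some training procedure produces $N$, for labels in $[0,1]$. Clipping $N$ cannot increase its squared loss, so the theorem gives a clipped depth 2 network whose squared loss is larger by at most $4\epsilon$. Hence an optimization-based separation that rests on inapproximability, as in \cite{SL22}, cannot be fully exponential once the weaker class may clip its output.

The hidden ReLUs of $N'$ are used only to approximate cosines on an interval (Lemma~\ref{lem:sampling}). They can therefore be replaced by the error function activations of \cite{SL22}, at polynomial cost.

With a full second hidden layer, the approximation holds at every point, and so under all distributions on the cube at once.

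\begin{theorem}\label{thm:uniform}
Let $f:[0,1]^d\to[0,1]$ be $L$-Lipschitz. Suppose that a ReLU network $N$ of depth $k$ and width at most $m$, with arbitrary real weights, satisfies $|N-f|\le\epsilon$ on $[0,1]^d$. Then some depth 3 network $N'$ of size at most $S$ satisfies $|N'-f|\le3\epsilon$ on $[0,1]^d$.
\end{theorem}

To interpret the bound, let $L$ and $1/\epsilon$ be polynomial in $m$. Then $S=2^{o(m)}$ for every constant $k$, and even for $k\le0.9\log_2\log_2m$. If $k$ is constant and $m\le d^{1+2^{-k}}$, then $S=\exp(\tilde O(d^{1-4^{-k}}))$. By comparison, the generic bound for a Lipschitz function is $(dL/\epsilon)^{O(d)}$.

Neither the clipping in Thm.~\ref{thm:main} nor the third layer in Thm.~\ref{thm:uniform} can be dropped. This is the known inner product lower bound \cite{HMPST93,MCPZ13,SRV25}, which we record in our notation.

\begin{proposition}\label{prop:lower}
For every even $d$ there are a $2d$-Lipschitz function $f:[0,1]^d\to[0,1]$, computed by a depth 3 network of width $d$, and a $(5,0)$-regular distribution $\Dcal$ on $[0,1]^d$, such that every depth 2 network $N$ with $\E_\Dcal|N-f|\le\frac18$ has size at least $2^{d/12}/(2(d+3)^{1/3})$.
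\end{proposition}

When the weights are bounded, the activations may be arbitrary Lipschitz functions and the dimension enters only through a logarithm. One can also keep some of the depth in exchange for a smaller size.

\begin{theorem}\label{thm:tradeoff}
Let $r,m\ge2$ and $\ell\ge1$ be integers, $k=r\ell+2$, $s\ge1$ and $\epsilon\in(0,\frac12]$. Let $N:\R^d\to\R$ have depth $k$, width at most $m$, and weights and biases bounded by $s$. Suppose that each neuron uses a $1$-Lipschitz activation $\sigma$ with $|\sigma(0)|\le1$. Then some ReLU network $N'$ of depth $\ell+2$ and size at most
\[
\exp\Big(Ck^4\,m^{1-2^{1-r}}\ln^2(mds/\epsilon)\Big)
\]
satisfies $|N'-N|\le\epsilon$ on $[0,1]^d$.
\end{theorem}

For $r=2$ this takes depth 4 to depth 3, depth 6 to depth 4, and so on, at cost $\exp(\tilde O(\sqrt m))$. Other depths are handled by padding with identity layers.

The method also applies to Boolean circuits. Below, threshold gates have arbitrary real weights, and majority circuits may use negations and constants.

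\begin{corollary}\label{cor:circuits}
Every threshold circuit of depth $k\ge2$ with $n\ge2$ inputs and $m\ge n$ gates is equivalent to a depth 3 majority circuit with at most $\exp(Ck^4m^{1-2^{-k}}\ln^2m)$ wires.
\end{corollary}

We do not know whether our exponents are optimal, or what happens at arbitrary polynomial width. The last theorem shows that a strong lower bound for either question would require a breakthrough, since it is a long-standing open problem whether Majority lies in $\ACC$ (see \cite{KV26} for recent work).

\begin{theorem}\label{thm:barrier}
Suppose that Majority is in non-uniform $\ACC$, and fix constants $k$ and $c$. Then every ReLU network on $\R^d$ of depth $k$ and size at most $d^c$ is approximated to within $d^{-c}$, uniformly on $[0,1]^d$, by a depth 3 network of size $\exp((\ln d)^{O(1)})$.
\end{theorem}

All results of this section are proved in Appendix~\ref{app:main}, using the tools of the next two sections.

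\section{Removing the Layers One at a Time}\label{sec:elim}

We go through the network from the output to the input. At each stage we hold a linear combination of characters $\chi(\inner{\bxi,\bh})$ of the current layer $\bh$ that is close to the output on most inputs. Let $e^a$ be the total mass of its coefficients.

Passing through an affine map is free, because a character stays a character. The difficulty is the activation. A character is then a product $\prod_{j\le m}\chi(\xi_j\sigma(y_j))$, and expanding all $m$ factors in characters of $\by$ has a cost exponential in $m$. We first replace the product by a combination of products of only $t$ factors, which is accurate except with probability about $\exp(-t^2/m)$. There are $e^{O(a)}$ characters to treat, so $t\approx\sqrt{ma}$ suffices. Then we expand. A product of characters is a \emph{single} character, so we are back in the starting position, one layer lower. Up to logarithmic factors, $a$ has become $\sqrt{ma}$, which gives the sequence $m^{1/2},m^{3/4},m^{7/8},\ldots$

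On the exceptional inputs the approximation can be exponentially large. This is why it is useless for squared loss until its output is clipped, in agreement with Proposition~\ref{prop:lower}. The proofs for this section are in Appendix~\ref{app:elim}.

\subsection{Fourier Norms}

A complex function $F$ has \emph{Fourier norm at most $A$ on} $X\subseteq\R^n$ if there is a complex Borel measure $\mu$ on $\R^n$ with $|\mu|(\R^n)\le A$ and
\[
F(\by)=\int\chi(\inner{\bxi,\by})\,d\mu(\bxi)\qquad\text{for all }\by\in X.
\]
If moreover $\int(1+\|\bxi\|_1)\,d|\mu|(\bxi)\le A$, then $F$ has \emph{Barron norm at most $A$ on} $X$. The integral extends $F$ to all of $\R^n$ with the same bound.

Both kinds of bound add under finite or countable sums and are unaffected by dummy variables. Both multiply under products, by convolution of the measures. A bound on the Fourier norm also survives any affine substitution of the variables, however large its coefficients.

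\begin{lemma}\label{lem:sampling}
Let $A\ge1$, $\delta\in(0,\frac12]$, and let $\bh$ be a random vector in $\R^n$.
\begin{enumerate}
\item If $F$ has Fourier norm at most $A$ on $\R^n$ and $J=\lceil A^2/\delta^3\rceil$, then there is a function $F_1=\frac AJ\sum_{l=1}^J\zeta_l\,\chi(\inner{\bxi_l,\cdot})$ with $|\zeta_l|\le1$ such that $\pr[|F_1(\bh)-F(\bh)|>\delta]\le\delta$.
\item If $F$ has Barron norm at most $A$ on $\R^n$ and $\bh\in[-Q,Q]^n$ with $Q\ge1$, then some depth 2 network $N'$ of size at most $(AQ/\delta)^C$ satisfies $\pr[|N'(\bh)-\mathrm{Re}\,F(\bh)|>3\delta]\le\delta$.
\end{enumerate}
\end{lemma}

\subsection{Removing One Layer}

The first step is to approximate a character of $m$ variables by characters that each involve few variables.

\begin{lemma}\label{lem:loworder}
Let $m\ge2$ and $\eta\in(0,\frac12]$. There are an integer $t\le C\big(\sqrt{m\ln(1/\eta)}+\ln(1/\eta)\big)$ and a function $P(\btheta)=\sum_{\bv\in\Z^m}c_{\bv}\,\chi(\inner{\bv,\btheta})$ with the following properties:
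\begin{enumerate}
\item $c_{\bv}=0$ whenever $\bv$ has more than $t$ non-zero entries.
\item $\sum_{\bv}|c_{\bv}|\le(m\ln(4m/\eta))^t$.
\item If $\btheta$ is uniform on $(\R/\Z)^m$, then $\pr\big[|P(\btheta)-\chi(\theta_1+\dots+\theta_m)|>\eta\big]\le\eta$.
\end{enumerate}
\end{lemma}

Call a Borel function $\sigma:\R\to\R$ \emph{$B$-tame on} $Y\subseteq\R$ if, for every $\theta\in\R$, the function $y\mapsto\chi(\theta\sigma(y))$ has Fourier norm at most $B$ on $Y$. Call it \emph{strongly $B$-tame} if the same holds for the Barron norm.

\begin{proposition}\label{prop:layer}
Let $m\ge2$, $n\le m$, $B\ge1$, $\delta\in(0,\frac12]$ and $a\ge\lambda\ge\ln(mB/\delta)$. Let $\by$ be a random vector in $Y_1\times\dots\times Y_n$, and let $h_j=\sigma_j(y_j)$, where $\sigma_j$ is $B$-tame on $Y_j$. If $F$ has Fourier norm at most $e^a$ on $\R^n$, then there is a function $F'$ of Fourier norm at most
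\[
\exp\big(a+C_1\lambda\sqrt{ma}\big)
\]
on $\R^n$ such that $\pr[|F'(\by)-F(\bh)|>2\delta]\le2\delta$. Here $C_1$ is a universal constant. If every $\sigma_j$ is strongly $B$-tame on $Y_j$, then the bound holds for the Barron norm of $F'$.
\end{proposition}

\subsection{Neurons Are Tame}

Tameness must hold uniformly in $\theta$, because we have no control over the frequencies that arise. For the ReLU this reduces to bounding the Fourier norm of a threshold. The key fact is that on a grid of inputs, a pre-activation takes values of only polynomially many orders of magnitude when the depth is constant, whatever the weights are.

For an integer $Q\ge1$ and $\delta\in(0,\frac14]$, let
\[
U_{Q,\delta}=\big\{u\in\R:\ |u-z|\le\tfrac12-\delta\text{ for some integer }z\text{ with }|z|\le Q\big\}.
\]

\begin{lemma}\label{lem:tame}
Let $Q\ge1$ be an integer.
\begin{enumerate}
\item Consider a ReLU network of depth $k$, with width and input dimension $d$ at most $m$, and with arbitrary weights. Let $Y$ be the set of values taken by one pre-activation, or by the output, on the inputs $\{-Q,\dots,Q\}^d$. Put $B=100Q(m+1)^{2k}$. Then $\relu{\cdot}$ is $B$-tame on $Y$, and $\crelu{\cdot}$ has Fourier norm at most $B$ on $Y$.
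\item A function of modulus at most $1$ on an arithmetic progression with $Q$ terms has Fourier norm at most $Q$ there. In particular, every activation is $Q$-tame on such a progression.
\item If $|g|\le1$, then $u\mapsto g(\rnd u)$ has Barron norm at most $18Q/\delta^2$ on $U_{Q,\delta}$. In particular, every real function of $\rnd u$ is strongly $(18Q/\delta^2)$-tame on $U_{Q,\delta}$.
\end{enumerate}
\end{lemma}

\subsection{Removing All the Layers}

Iterating Proposition~\ref{prop:layer} gives our main technical statement.

\begin{theorem}\label{thm:core}
Let $r,Q\ge1$ and $m\ge2$ be integers, $B\ge1$ and $\delta\in(0,\frac14]$. Let $\bu$ be a random vector in $U_{Q,\delta}^n$, where $n\le m$. Define vectors $\bh^{(1)},\dots,\bh^{(r)}$, each with at most $m$ coordinates, by
\[
h^{(1)}_j=g_j(\rnd{u_j}),\qquad h^{(i)}_j=\sigma_{i,j}\big(y^{(i)}_j\big)\quad(2\le i\le r).
\]
Here the $g_j$ are arbitrary real functions, $\by^{(i)}$ is an affine function of $\bh^{(i-1)}$, and $\sigma_{i,j}$ is $B$-tame on the set of values of $y^{(i)}_j$. Let $G$ be a real function with Fourier norm at most $B$ on the set of values of $\bh^{(r)}$. Then some depth 2 network $N'$ of size at most
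\[
\exp\Big(Cr^2m^{1-2^{-r}}\ln^2(rmQB/\delta)\Big)
\]
satisfies $\pr[|N'(\bu)-G(\bh^{(r)})|>\delta]\le\delta$.
\end{theorem}

\begin{corollary}\label{cor:relu}
Let $N$ be a ReLU network of depth $k\ge2$ with arbitrary weights, whose width and input dimension $d$ are at most $m$, where $m\ge2$. Let $g:\Z\to\{-Q,\dots,Q\}$ act coordinatewise, and let $\bu$ be a random vector in $U_{Q,\delta}^d$. Then some depth 2 network $N'$ of size at most $\exp\big(Ck^2m^{1-2^{-k}}(k\ln m+\ln(Q/\delta))^2\big)$ satisfies
\[
\pr\Big[\big|N'(\bu)-\crelu{N(g(\rnd\bu))}\big|>\delta\Big]\le\delta .
\]
\end{corollary}

\section{From Average Error to Uniform Error}\label{sec:uniform}

The size bounds of Sec.~\ref{sec:elim} do not depend on the law of $\bu$. By the minimax principle, some mixture of the resulting networks is therefore accurate at every point. Once a second hidden layer has made the networks bounded, a few samples from that mixture are enough. The following lemma, proved in Appendix~\ref{app:uniform}, makes this precise.

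\begin{lemma}\label{lem:minimax}
Let $A\ge1$, $\epsilon\in(0,\frac12]$ and $f:X\to\R$. Let $\Fcal$ be a family of functions $X\to[-A,A]$. Suppose that for every finitely supported distribution on $X$, some $F\in\Fcal$ has $\E|F-f|\le\alpha$.
\begin{enumerate}
\item If $X$ is finite, then an average of at most $CA^2\epsilon^{-2}\ln(2|X|)$ members of $\Fcal$ is within $\alpha+\epsilon$ of $f$ everywhere on $X$.
\item Suppose that $X=[0,1]^d$, that $f$ is $A$-Lipschitz, and that $\Fcal$ consists of depth $\ell$ networks of size at most $S'$, where $S'\ge2$. Then some depth $\ell$ network of size at most $(\ell dAS'/\epsilon)^C$ is within $\alpha+\epsilon$ of $f$ everywhere on $X$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{ACW16} J.~Alman, T.~M. Chan and R.~Williams. Polynomial representations of threshold functions and algorithmic applications. \emph{FOCS}, 2016.
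\bibitem{AW15} J.~Alman and R.~Williams. Probabilistic polynomials and Hamming nearest neighbors. \emph{FOCS}, 2015.
\bibitem{AW17} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
\bibitem{BT94} R.~Beigel and J.~Tarui. On ACC. \emph{Computational Complexity}, 4, 1994.
\bibitem{BHRSY26} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
\bibitem{Dan17} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{ES16} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{GHR92} M.~Goldmann, J.~H{\aa}stad and A.~Razborov. Majority gates vs.\ general weighted threshold gates. \emph{Computational Complexity}, 2, 1992.
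\bibitem{HMPST93} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy and G.~Tur\'an. Threshold circuits of bounded depth. \emph{Journal of Computer and System Sciences}, 46(2), 1993.
\bibitem{HSSV21} D.~Hsu, C.~Sanford, R.~Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{COLT}, 2021.
\bibitem{KV26} V.~Krishan and S.~Vishwanathan. Degree lower bounds for torus polynomials and MAJORITY vs ACC$^0$. arXiv:2607.12346, 2026.
\bibitem{MCPZ13} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. \emph{NIPS}, 2013.
\bibitem{NDL23} E.~Nichani, A.~Damian and J.~D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. \emph{NeurIPS}, 2023.
\bibitem{RWL26} Y.~Ren, Z.~Wang and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
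\bibitem{RZG23} Y.~Ren, M.~Zhou and R.~Ge. Depth separation with multilayer mean-field networks. \emph{ICLR}, 2023.
\bibitem{Saf26} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{SES19} I.~Safran, R.~Eldan and O.~Shamir. Depth separations in neural networks: what is actually being separated? \emph{COLT}, 2019.
\bibitem{SL22} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks. \emph{COLT}, 2022.
\bibitem{SRV25} I.~Safran, D.~Reichman and P.~Valiant. Depth separations in neural networks: separating the dimension from the accuracy. \emph{COLT}, 2025.
\bibitem{SS17} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. \emph{ICML}, 2017.
\bibitem{Sri13} S.~Srinivasan. On improved degree lower bounds for polynomial approximation. \emph{FSTTCS}, 2013.
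\bibitem{Tam16} S.~Tamaki. A satisfiability algorithm for depth two circuits with a sub-quadratic number of symmetric and threshold gates. \emph{ECCC}, 2016.
\bibitem{Tel16} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{Val77} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\bibitem{VRPS21} G.~Vardi, D.~Reichman, T.~Pitassi and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. \emph{COLT}, 2021.
\bibitem{VS20} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. \emph{NeurIPS}, 2020.
\bibitem{VJOB22} L.~Venturi, S.~Jelassi, T.~Ozuch and J.~Bruna. Depth separation beyond radial functions. \emph{JMLR}, 23, 2022.
\bibitem{Yao90} A.~C.-C. Yao. On ACC and threshold circuits. \emph{FOCS}, 1990.
\end{thebibliography}

\appendix

\section{Proofs from Sec.~\ref{sec:main} -- Main Results}\label{app:main}

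\subsection{Proof of Thm.~\ref{thm:main}}

Put $f=\crelu N$ and
\[
V=(m+1)^{k-1},\qquad q=\lceil2dLV/\epsilon\rceil,\qquad Q=\lceil qL\rceil,\qquad\delta=\frac{\epsilon}{20dL^2},\qquad\bar\bx=\frac{\rnd{q\bx}}{q}.
\]

We first bound the effect of rounding. Along any line, each hidden layer splits an affine piece into at most $m+1$ pieces, so $N$ has at most $V$ pieces. On each of them $f$ is monotone with values in $[0,1]$. Hence the restriction $\phi$ of $f$ to an axis-parallel line has total variation at most $V$. Summing over the rounding cells gives
\[
\int_\R|\phi(z)-\phi(\rnd{qz}/q)|\,dz\le V/q.
\]
Now round the coordinates of $\bx$ one at a time. When rounding $x_i$, condition on the original values of the other coordinates. By the density bound, this step changes $f$ by at most $LV/q$ in expectation. Therefore
\begin{equation}\label{eq:round}
\E|f(\bx)-f(\bar\bx)|\le dLV/q\le\epsilon/2 .
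\end{equation}

Let $E$ be the event $q\bx\in U_{Q,\delta}^d$. The set of $z\in[-L,L]$ with $qz\notin U_{Q,\delta}$ has length at most $4Q\delta/q\le8L\delta$. So $\pr[E^c]\le\epsilon+8dL^2\delta<1$. Apply Corollary~\ref{cor:relu} to the network $\bz\mapsto N(\bz/q)$, with $g$ the identity on $\{-Q,\dots,Q\}$ and with $\bu=q\bx$ conditioned on $E$. Call the resulting network $N_0$, and let $N'(\bx)=N_0(q\bx)$. Clipping is $1$-Lipschitz and takes values in $[0,1]$, so
\[
\E\big|\crelu{N'(\bx)}-f(\bar\bx)\big|\le\pr[E^c]+2\delta\le\epsilon+10dL^2\delta=3\epsilon/2 .
\]
Together with Eq.~(\ref{eq:round}), this proves the first claim. Since $\ln(Q/\delta)\le Ck\ln(mL/\epsilon)$, the size is as in Eq.~(\ref{eq:S}).

For the second claim, note that $\crelu{cN}\to\one{N>0}$ pointwise as $c\to\infty$. Choose $c$ with $\E|\crelu{cN}-\one{N>0}|\le\epsilon$. The weights are unrestricted, so the first claim applies to $cN$ and gives a network $N'$. Let $N''=N'-\frac12$. Wherever the two classifiers differ we have $|\crelu{N'}-\one{N>0}|\ge\frac12$. By Markov's inequality this has probability at most $6\epsilon$. \qed

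\subsection{Proof of Thm.~\ref{thm:uniform}}\label{app:thmuniform}

Put $q=\lceil2L/\epsilon\rceil$, $Q=q+1$ and $\delta=\epsilon/(8d)$. Let $\bx$ have any finitely supported distribution on $[0,1]^d$, and set $\bu=q\bx+(\tau,\dots,\tau)$. If $\tau$ is uniform on $[-\frac12,\frac12]$, then $\pr[\bu\notin U_{Q,\delta}^d]\le2d\delta$. Fix a value of $\tau$ for which this bound holds over $\bx$ alone.

Let $g(z)=\min\{\relu z,q\}$ and $\bar\bx=g(\rnd\bu)/q$. Then $\bar\bx\in[0,1]^d$ and $\|\bar\bx-\bx\|_\infty\le1/q$, so
\[
\big|\crelu{N(\bar\bx)}-f(\bx)\big|\le\epsilon+L/q\le3\epsilon/2 .
\]
Apply Corollary~\ref{cor:relu} to $\bz\mapsto N(\bz/q)$, with $\bu$ conditioned to lie in $U_{Q,\delta}^d$, and call the resulting network $N_0$. The function $F(\bx)=\crelu{N_0(\bu)}$ satisfies
\[
\E|F-f|\le3\epsilon/2+2d\delta+2\delta\le2\epsilon .
\]
Since $\crelu z=\relu z-\relu{z-1}$, the function $F$ is a depth 3 network with values in $[0,1]$. Its size obeys a bound of the form (\ref{eq:S}) that does not depend on the distribution. Lemma~\ref{lem:minimax}(2), with $A=L$ and $\alpha=2\epsilon$, completes the proof. \qed

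\subsection{Proof of Proposition~\ref{prop:lower}}

Write $d=2n$, and let $\Dcal$ be uniform on $([0,0.1]\cup[0.9,1])^d$. On $[0,n]$, the distance to the nearest even integer equals $\Delta(z)=\relu z+2\sum_{j=1}^{n-1}(-1)^j\relu{z-j}$. Let
\[
f(\bx)=\Delta\Big(\sum_{i=1}^n\crelu{2x_i+2x_{n+i}-2.5}\Big).
\]
This function has the stated width and Lipschitz constant. On the support of $\Dcal$ it is the inner product modulo 2 of the two halves of $\rnd\bx$. Thus $M=2f-1$ is given by a $2^n\times2^n$ Hadamard matrix, whose spectral norm is $2^{n/2}$. It follows that $|\E[Mpp']|\le2^{-n/2}$ whenever $p$ and $p'$ are $[0,1]$-valued functions of the first and second half of $\bx$, respectively.

Let $N$ have depth 2 and size $S'\ge1$. Each neuron has the form $\relu{b+b'}$, where $b$ and $b'$ depend on different halves of $\bx$ and are bounded by $R=(n+1)S'$. Since
\[
\relu{b+b'}=\int_{-R}^R\one{b\ge\tau}\,\one{b'\ge-\tau}\,d\tau,
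\]
we get $|\E[MN]|\le(2RS'^2+S')2^{-n/2}\le(d+3)S'^32^{-d/4}$. On the other hand, $\E[Mf]=\pr[f=1]\ge\frac14$. So $\E|N-f|\le\frac18$ forces $\E[MN]\ge\frac18$, and the bound on $S'$ follows. \qed

\subsection{Proof of Thm.~\ref{thm:tradeoff}}\label{app:tradeoff}

Induction over the layers gives a number $R=(2mds)^{Ck}$ with two properties. First, $N$ is $R$-Lipschitz. Second, if every parameter, pre-activation and neuron output is perturbed by at most $\gamma\le1$, then on $[0,1]^d$ all pre-activations and outputs stay in $[-R,R]$ and move by at most $R\gamma$. Put
\[
q=\lceil12msR/\epsilon\rceil,\quad\gamma=1/q,\quad Q=\lceil Rq^2\rceil,\quad A=ms(R+2)+s,\quad\delta=\frac{\epsilon}{8A(\ell+2)m}.
\]
Let $\bx$ have any finitely supported distribution on $[0,1]^d$.

\emph{Quantization.} Round all weights and biases outside the first layer to multiples of $\gamma$. Add a shift $\tau\in[0,\gamma^2)$ to the biases of the first layer. Replace each activation $\sigma$ by
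\[
y\mapsto\gamma\big\lfloor\sigma(\gamma^2\rnd{y/\gamma^2})/\gamma\big\rceil .
\]
In the resulting network, all pre-activations after the first layer lie in the progression $\gamma^2\{-Q,\dots,Q\}$.

For $0\le b\le\ell$, let $\bz^{(b)}$ be the vector of pre-activations of hidden layer $br+1$, divided by $\gamma^2$. For $b\ge1$ it is an integer vector of the form $\Phi_b(\rnd{\bz^{(b-1)}})$, where $\Phi_b$ is computed by the intervening $r$ hidden layers.

Each coordinate of $\Phi_b(\rnd\bu)$ has the form required by Thm.~\ref{thm:core}, with $r-1$ layers. Indeed, take $\bh^{(1)},\dots,\bh^{(r-1)}$ to be the outputs of hidden layers $(b-1)r+1,\dots,br-1$. All but the first of these layers are $(2Q+1)$-tame, by Lemma~\ref{lem:tame}(2). The function $G$ is an affine combination of the outputs of hidden layer $br$. By the same lemma, on the values that occur it has Fourier norm at most
\[
B=q^2(s+1)\big(1+mR(2Q+1)\big)
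\]
as a function of $\bh^{(r-1)}$.

\emph{Replacing the blocks.} Let $\bu^{(0)}=\bz^{(0)}$, an affine function of $\bx$. Let $E_0$ be the event that all its coordinates lie in $U_{Q,\delta}$. By averaging, we can fix $\tau$ so that $\pr[E_0^c]\le2m\delta$.

Suppose that on an event $E_{b-1}$ the coordinates of $\bu^{(b-1)}$ lie in $U_{Q,\delta}$ and $\rnd{\bu^{(b-1)}}=\rnd{\bz^{(b-1)}}$. Apply Thm.~\ref{thm:core} to each coordinate of $\Phi_b$, with $\bu^{(b-1)}$ conditioned on $E_{b-1}$. This gives a vector-valued depth 2 network $N_b$. Set
\[
\bu^{(b)}=N_b(\bu^{(b-1)}),\qquad E_b=E_{b-1}\cap\{\|\bu^{(b)}-\bz^{(b)}\|_\infty\le\delta\}.
\]
Then $\pr[E_{b-1}\setminus E_b]\le m\delta$. Since $\delta\le\frac14$, the inductive hypothesis holds for $b$. At the end, $\pr[E_\ell^c]\le(\ell+2)m\delta$.

\emph{The last layer.} On $E_\ell$, the vector $\gamma^2\bu^{(\ell)}$ is within $2R\gamma$ of the pre-activations of the last hidden layer of $N$. Replace each activation of that layer by a piecewise-linear interpolant with error at most $\gamma$ on $[-R-1,R+1]$, constant outside this interval. Apply these interpolants to $\gamma^2\bu^{(\ell)}$, followed by the original output map.

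The result is a ReLU network $F$ with $\ell+1$ hidden layers. It is bounded by $A$ everywhere, and
\[
\E|F-N|\le3msR\gamma+2A(\ell+2)m\delta\le\epsilon/2 .
\]
We have $\ln(rmQB/\delta)\le Ck\ln(mds/\epsilon)$, and merging adjacent affine maps increases the size only polynomially. So $F$ has size of the stated form, independently of the distribution. Lemma~\ref{lem:minimax}(2), applied with $\epsilon/2$, completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:circuits}}

On a finite set of inputs, a threshold gate equals $\crelu{y}$ for a suitable affine function $y$ of its inputs. Carrying earlier values forward through the layers, we can write the circuit's function as $f=\crelu N$ on $\{0,1\}^n$, where $N$ has depth $k$ and width at most $4m$.

Given any distribution on $\{0,1\}^n$, apply Corollary~\ref{cor:relu} with $\bu=\bx$, $Q=1$, $\delta=\frac1{10}$, and $g$ the identity on $\{-1,0,1\}$. We get a depth 2 network $N'$ of size $S'=\exp(Ck^4m^{1-2^{-k}}\ln^2m)\ge n$ that is within $\frac1{10}$ of $f$ with probability at least $\frac9{10}$.

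Round the parameters of $N'$ to multiples of $1/q$, for an integer $q=\poly(S')$ large enough that the output moves by at most $\frac1{10}$. After rescaling, each neuron is $\relu y$ for an integer-valued affine form $y$ bounded by $\poly(S')$, and $\relu y=\sum_{j\ge1}\one{y\ge j}$. Thresholding the rounded network at $\frac12$ therefore gives a depth 2 threshold circuit with $\poly(S')$ gates and integer weights bounded by $\poly(S')$. Repeating wires turns it into a majority circuit. It errs with probability at most $\frac1{10}$.

By Lemma~\ref{lem:minimax}(1) with $\alpha=\frac1{10}$ and $\epsilon=\frac14$, a majority vote of $O(n)$ such circuits equals $f$ everywhere. \qed

\subsection{Proof of Thm.~\ref{thm:barrier}}

We use the theorem of Yao, Beigel and Tarui \cite{Yao90,BT94}. It states that a function computed by an $\ACC$ circuit of size $\poly(d)$, with fixed depth and modulus, can be written as $H\circ P$. Here $H:\Z\to\{0,1\}$, and $P$ is an integer polynomial in the input bits, of degree $(\ln d)^{O(1)}$, whose coefficients have absolute sum $\exp((\ln d)^{O(1)})$.

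Let $N$ be the given network and $\epsilon=d^{-c}$. On the cube, $N$ is bounded by some $R=\poly(d)$ and is $R$-Lipschitz. Let $q=\lceil8R/\epsilon\rceil$. Round all parameters and neuron outputs to a sufficiently fine inverse-polynomial grid, as in Appendix~\ref{app:tradeoff}. This gives a function $T$ on $\{0,\dots,q\}^d$ with $|T(\bz)-N(\bz/q)|\le\epsilon/8$, computed by a network whose values are all $O(\ln d)$-bit numbers.

Every bit in that network is a function of one integer linear form, with $\poly(d)$ coefficients, in the bits of the previous layer. Such a function has a constant-depth majority circuit of size $\poly(d)$. By hypothesis, each of the $O(\ln d)$ output bits $T_b$ is then in $\ACC$, so $T_b=H_b\circ P_b$. Note that $T$ is an affine combination of the $T_b$ with coefficients bounded by $\poly(d)$.

Fix a finitely supported distribution on the cube, and let $\delta=1/\poly(d)$ be sufficiently small. Choose $Q=q+1$, $\tau$, $\bu$ and $g$ as in Appendix~\ref{app:thmuniform}, so that $\bu\in U_{Q,\delta}^d$ except with probability $2d\delta$. By Lemma~\ref{lem:tame}(3), each bit of $g(\rnd\bu)$ has Barron norm $\poly(d)$ on $U_{Q,\delta}^d$. Hence $P_b$, evaluated at these bits, has quasipolynomial Barron norm there. Lemma~\ref{lem:sampling}(2) gives a depth 2 network of quasipolynomial size that is within $\frac14$ of $P_b$, except with probability $(2d+1)\delta$.

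Follow this network by a piecewise-linear function $\R\to[0,1]$ that equals $H_b(j)$ on $[j-\frac14,j+\frac14]$ for each possible value $j$ of $P_b$. This takes one more hidden layer of quasipolynomial size. Combining the bits gives a depth 3 network $F$ that is bounded by $\poly(d)$, independently of $\delta$. It equals $T(g(\rnd\bu))$ except with probability $O(d\delta\ln d)$, and $|T(g(\rnd\bu))-N(\bx)|\le\epsilon/4$. For small enough $\delta=1/\poly(d)$ we get $\E|F-N|\le\epsilon/2$. Lemma~\ref{lem:minimax}(2) completes the proof. \qed

\section{Proofs from Sec.~\ref{sec:elim} -- Removing the Layers}\label{app:elim}

\subsection{Proof of Lemma~\ref{lem:sampling}}

For the first item, write $d\mu=A\zeta(\bxi)\,d\pi(\bxi)$, where $\pi$ is a probability measure and $|\zeta|\le1$. If $\mu\ne0$, take $\pi$ proportional to $|\mu|$. Draw $\bxi_1,\dots,\bxi_J$ independently from $\pi$, and put $\zeta_l=\zeta(\bxi_l)$. For each fixed $\bh$, the value $F_1(\bh)$ has mean $F(\bh)$ and variance at most $A^2/J\le\delta^3$. By Chebyshev's inequality and Fubini's theorem, some choice of the frequencies works.

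For the second item, delete the part of $\mu$ where $\|\bxi\|_1>A/\delta$. This changes $F$ by at most $\delta$ everywhere. Apply the first item to the remaining measure, so that all sampled frequencies satisfy $\|\bxi_l\|_1\le A/\delta$. Then $|\inner{\bxi_l,\bh}|\le AQ/\delta$. On this range, the $2\pi$-Lipschitz function $z\mapsto\mathrm{Re}(\zeta_l\chi(z))$ is within $\delta/A$ of a piecewise-linear interpolant with $O(A^2Q/\delta^2)$ pieces. Substituting the interpolants into $\mathrm{Re}\,F_1$ adds an error of at most $\delta$, and gives a depth 2 network of size at most $(AQ/\delta)^C$. \qed

\subsection{Proof of Lemma~\ref{lem:loworder}}

Let $\rho=\eta/(4m)\le\frac1{16}$, and define the smoothed sawtooth
\[
\psi(\theta)=\frac1{2\rho}\int_{\theta-\rho}^{\theta+\rho}(z-\rnd z)\,dz .
\]
It is continuous and $1$-periodic, has mean zero, and takes values in $[-\frac12,\frac12]$. It equals $\theta$ for $|\theta|\le\frac12-\rho$. Its Fourier coefficient at $v\ne0$ has modulus at most $\frac1{2\pi|v|}\min\{1,\frac1{2\pi\rho|v|}\}$. Splitting the sum at $|v|=1/\rho$ gives
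\begin{equation}\label{eq:saw}
\sum_v|\hat\psi(v)|\le\frac1\pi\Big(1+\ln\frac1\rho+\frac1\pi\Big)\le\ln\frac1\rho .
\end{equation}
Set
\[
T(\btheta)=\sum_{j=1}^m\psi(\theta_j),\qquad R=\sqrt{\tfrac m2\ln\tfrac4\eta},\qquad t=\Big\lceil\max\big\{2\pi e^2R,\ \ln\tfrac1\eta\big\}\Big\rceil,\qquad P=\sum_{p=0}^{t-1}\frac{(2\pi\mathrm iT)^p}{p!}.
\]
The bound on $t$ holds because $\ln(4/\eta)\le3\ln(1/\eta)$. Every frequency of $T^p$ has at most $p$ non-zero entries, which gives the first item.

For the second item, let $W=m\ln(1/\rho)$. By Eq.~(\ref{eq:saw}), the coefficients of $P$ have absolute sum at most
\[
\sum_{p<t}\frac{(2\pi W)^p}{p!}\le\sum_{p<t}\frac{t^p}{p!}\max\Big\{1,\frac{2\pi W}{t}\Big\}^t\le\max\Big\{e,\frac{2\pi eW}{t}\Big\}^t\le W^t .
\]
The last step uses $W\ge e$ and $t\ge2\pi e$, which holds since $R\ge1$.

For the third item, take the representatives $\theta_j\in[-\frac12,\frac12)$. Except with probability $2m\rho=\eta/2$, we have $\psi(\theta_j)=\theta_j$ for all $j$, and then $\chi(T)=\chi(\theta_1+\dots+\theta_m)$. By Hoeffding's inequality, $\pr[|T|>R]\le2\exp(-2R^2/m)=\eta/2$. Finally, $T$ is real, so for $|T|\le R$ Taylor's theorem gives
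\[
|P-\chi(T)|\le\frac{(2\pi R)^t}{t!}\le\Big(\frac{2\pi eR}t\Big)^t\le e^{-t}\le\eta .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:layer}}

Let $A=e^a$, and note that $\lambda\ge\ln4$. Take $J$ and $F_1=\frac AJ\sum_l\zeta_l\chi(\inner{\bxi_l,\cdot})$ from Lemma~\ref{lem:sampling}(1). We will use the following consequence of tameness: for $I\subseteq\{1,\dots,n\}$ and any real numbers $\theta_j$,
\begin{equation}\label{eq:product}
\by\mapsto\prod_{j\in I}\chi(\theta_j\sigma_j(y_j))\quad\text{has Fourier norm at most }B^{|I|}\text{ on }Y_1\times\dots\times Y_n .
\end{equation}
In the strongly tame case the same holds for the Barron norm, and the rest of the proof is unchanged.

If $a>m$, apply Eq.~(\ref{eq:product}) to each term of $F_1(\bh)$. The resulting norm is at most $AB^m\le\exp(a+\lambda\sqrt{ma})$, and we are done.

Assume now that $a\le m$. Pad $\bh$ and the $\bxi_l$ with zeros to length $m$. Let $\eta=\delta/J$. Since $J\le2A^2/\delta^3$, we have $\ln(1/\eta)\le7a$. Take $t$ and $P$ from Lemma~\ref{lem:loworder}, so that $t\le C\sqrt{ma}$. For $\bomega\in[0,1)^m$ define
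\[
F_{\bomega}(\bh)=\frac AJ\sum_{l=1}^J\zeta_l\,\chi(-\omega_1-\dots-\omega_m)\,P(\xi_{l,1}h_1+\omega_1,\dots,\xi_{l,m}h_m+\omega_m).
\]
Fix $\bh$ and draw $\bomega$ uniformly. For each $l$, the argument of $P$ is uniform modulo $1$. So, except with probability $\eta$, the $l$-th summand is within $\eta$ of $\zeta_l\chi(\inner{\bxi_l,\bh})$. By a union bound, except with probability $J\eta=\delta$,
\[
|F_{\bomega}(\bh)-F_1(\bh)|\le A\eta\le\delta .
\]
By Fubini's theorem we can fix $\bomega$ so that this holds with probability at least $1-\delta$ over $\bh$. Then $\pr[|F_{\bomega}(\bh)-F(\bh)|>2\delta]\le2\delta$.

Now expand $P$. The value $F_{\bomega}(\bh)$ becomes a countable linear combination of products as in Eq.~(\ref{eq:product}), each with $|I|\le t$. Its coefficients have absolute sum at most $A(m\ln(4m/\eta))^t$. Also $\ln(4m/\eta)\le9a\le9m$. So as a function of $\by\in Y_1\times\dots\times Y_n$, it has norm at most
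\[
A(9m^2B)^t\le\exp(a+4\lambda t)\le\exp\big(a+C_1\lambda\sqrt{ma}\big).
\]
Let $F'$ be its extension to $\R^n$. \qed

\subsection{Proof of Lemma~\ref{lem:tame}}

\emph{Item 1.} A pre-activation beyond the first layer, or the output, has the form $b+\sum_jw_j\one{y_j>0}y_j$, where the $y_j$ are the pre-activations of the preceding layer. Unfold this identity down to the inputs. With $M=(m+1)^k$, we obtain real numbers $c_1,\dots,c_M$, depending only on the parameters, such that
\[
Y\subseteq\Big\{\sum_{p=1}^Mn_pc_p:\ n_p\in\{-Q,\dots,Q\}\Big\}.
\]
The $c_p$ are the products of the parameters along paths, and each $n_p$ is $0$, $1$ or an input coordinate.

Suppose that $Y$ meets exactly $K$ of the intervals $[2^i,2^{i+1})$, $i\in\Z$. Pick one element of $Y$ from every other such interval. This gives $u=\lceil K/2\rceil$ positive numbers, each more than twice the previous one, so their $2^u$ subset sums are distinct. Each subset sum is an integer combination of the $c_p$ with coefficients bounded by $uQ$. Thus $2^u\le(2uQ+1)^M$. Since $\log_2(1+z)\le2\sqrt z$ for $z\ge0$, we get $u\le2M\sqrt{2uQ}$, and so
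\[
K\le2u\le16M^2Q .
\]

The tent $\Lambda(y)=\relu{1-|y|}$ has Fourier norm at most $1$ on $\R$, because its Fourier transform is non-negative with integral $1$. Hence
\[
\phi(y)=\Lambda(2y-2)+\tfrac12\Lambda(2y-3)
\]
has Fourier norm at most $\frac32$. The function $\phi$ vanishes outside $(\frac12,2)$. It equals $2y-1$ on $[\frac12,1]$ and $2-y$ on $[1,2]$. Therefore $\sum_{i\in\Z}\phi(2^{-i}y)=\one{y>0}$ for all $y$. On $[2^i,2^{i+1})$ only the terms $i$ and $i+1$ can be non-zero, so at most $2K$ terms are needed on $Y$. It follows that $\one{y>0}$ has Fourier norm at most $3K\le48M^2Q$ on $Y$. Both claims now follow from the identities
\[
\chi(\theta\relu y)=1+\one{y>0}\big(\chi(\theta y)-1\big),\qquad\crelu y=\one{y>0}\big(1-\Lambda(y)\big).
\]

\emph{Item 2.} After an affine substitution, the progression is $\{0,\dots,Q-1\}$. The discrete Fourier expansion has $Q$ coefficients, each of modulus at most $1$.

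\emph{Item 3.} Let $\kappa$ be the uniform density on $[-\frac\delta4,\frac\delta4]$. Let $\beta$ be the convolution of $\kappa*\kappa$ with the indicator of $[-\frac{1-\delta}2,\frac{1-\delta}2]$. Then $\beta=1$ on $[-\frac12+\delta,\frac12-\delta]$, and $\beta=0$ outside $[-\frac12,\frac12]$. Its Fourier transform satisfies $|\hat\beta(\xi)|\le\min\{1,\delta^{-2}|\xi|^{-3}\}$, so
\[
\int(1+|\xi|)\,|\hat\beta(\xi)|\,d\xi\le3+3\delta^{-2}\le6\delta^{-2}.
\]
On $U_{Q,\delta}$ we have $g(\rnd u)=\sum_{|z|\le Q}g(z)\beta(u-z)$. Translation does not change $|\hat\beta|$, and there are at most $3Q$ terms. \qed

\subsection{Proofs of Thm.~\ref{thm:core} and Corollary~\ref{cor:relu}}

\begin{proof}[Proof of Thm.~\ref{thm:core}]
Put $\delta'=\delta/(2r+3)$, $B'=\max\{B,18Q/\delta^2\}$ and $\lambda=\ln(mB'/\delta')$. Then $1\le\lambda\le C\ln(rmQB/\delta)$. Define
\[
a_0=\lambda,\qquad a_{i+1}=a_i+C_1\lambda\sqrt{ma_i}.
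\]
Start with the extension of $G$, a function of $\bh^{(r)}$ with Fourier norm at most $e^{a_0}$. Suppose that we hold a function of $\bh^{(r-i)}$ with Fourier norm at most $e^{a_i}$, where $r-i\ge2$. Proposition~\ref{prop:layer}, with parameters $B'$ and $\delta'$, replaces it by a function of $\by^{(r-i)}$ with Fourier norm at most $e^{a_{i+1}}$. By affine substitution, this is a function of $\bh^{(r-i-1)}$ with the same bound.

When we reach $\bh^{(1)}$, we apply the proposition once more, in its strong form. This is allowed by Lemma~\ref{lem:tame}(3). We obtain a function $F$ of $\bu$ with Barron norm at most $e^{a_r}$. All $r$ steps take place on the same probability space, so
\[
\pr\big[|F(\bu)-G(\bh^{(r)})|>2r\delta'\big]\le2r\delta'.
\]
Since $G$ is real and $\|\bu\|_\infty\le Q+1$, Lemma~\ref{lem:sampling}(2) with parameter $\delta'$ gives a depth 2 network with the required accuracy. Its size is at most $\exp(Ca_r)$.

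It remains to show that $a_i\le(1+C_1i)^2\lambda^2m^{1-2^{-i}}$. This holds for $i=0$. Suppose that it holds for $i$, and write $K=1+C_1i$. Then
\[
a_{i+1}\le K^2\lambda^2m^{1-2^{-i}}+C_1K\lambda^2m^{1-2^{-i-1}}\le(K+C_1)^2\lambda^2m^{1-2^{-i-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Apply Thm.~\ref{thm:core} with $r=k$. Take $\bh^{(1)}=g(\rnd\bu)$, let $\bh^{(2)},\dots,\bh^{(k)}$ be the $k-1$ hidden layers of $N$, and let $G$ be the clipped output map. By Lemma~\ref{lem:tame}(1), the hypotheses hold with $B=100Q(m+1)^{2k}$. Finally, $\ln(kmQB/\delta)\le C(k\ln m+\ln(Q/\delta))$.
\end{proof}

\section{Proof of Lemma~\ref{lem:minimax}}\label{app:uniform}

For the first item, consider the convex hull in $\R^X$ of the vectors $(|F(\bx)-f(\bx)|)_{\bx\in X}$, for $F\in\Fcal$. We claim that it meets the open convex set of vectors whose entries are all smaller than $\alpha+\epsilon/2$. Otherwise a hyperplane separates the two sets. Its normal can be taken non-negative, since the second set is unbounded below in each coordinate. Normalizing it gives a distribution on $X$ under which $\E|F-f|\ge\alpha+\epsilon/2$ for every $F\in\Fcal$, contrary to the hypothesis.

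Hence there is a finitely supported distribution on $\Fcal$ with $|\E_F[F(\bx)]-f(\bx)|<\alpha+\epsilon/2$ for all $\bx\in X$. Draw $K$ independent samples from it. By Hoeffding's inequality, at a given point their average deviates from its mean by more than $\epsilon/2$ with probability at most $2\exp(-K\epsilon^2/(8A^2))$. If $K>8A^2\epsilon^{-2}\ln(2|X|)$, then some sample works at all points.

For the second item, every member of $\Fcal$ is $dS'^{2\ell}$-Lipschitz, and so is every average of members. Apply the first item, with $\epsilon/2$, to a grid in $[0,1]^d$ of spacing at most $\epsilon/(2A+2dS'^{2\ell})$. The resulting average is within $\alpha+\epsilon$ of $f$ on the whole cube. It involves $K\le C\ell dA^2\epsilon^{-2}\ln(dAS'/\epsilon)$ networks. Placing them side by side gives a depth $\ell$ network of size at most $KS'$. \qed

\end{document}
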